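\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Prob}{\mathbb{P}}

\title{Certified Robustness of Rayleigh Smoothing\\ via Maxima of Random Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized smoothing with the Rayleigh distribution certifies a classifier against transformations with a multiplicative parameter, such as gamma correction. The certificate is due to Muravev and Petiushko, and its known proofs locate a worst-case classifier through a likelihood ratio. We give a simpler proof of the same multi-class certificate which uses no densities and no worst-case classifier. Of two Rayleigh variables, the one with the larger scale is distributed as the maximum of a random number of copies of the other. The certificate then follows because the maximum of a sample is one of its points. The only analytic tool is the binomial series.
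\end{abstract}

\section{Introduction}

Small changes of an input can change the answer of a neural network \citep{szegedy}. Randomized smoothing \citep{lecuyer,cohen} provably excludes such changes by taking a vote over noisy copies of the input, and it applies to parameterized transformations as well as to additive noise \citep{fischer,tss}. \citet{mp} treat parameters that multiply under composition. Their main theorem gives an interval $(\gamma_1,\gamma_2)$ of factors that cannot alter the prediction of a classifier smoothed with the Rayleigh distribution.

They give two proofs and indicate a third. All three compare the densities of the clean and the attacked noise in order to find the least favourable decision regions. We show that this can be avoided. As an example, take the attack factor $1/\sqrt2$. The attacked noise is then distributed as the smaller of two independent clean samples, so the classifier gives it a label that it gave to one of these samples. Suppose that the top class has probability $0.6$ and a rival class has probability $0.2$. After the attack, the top class keeps at least $0.6^2=0.36$ and the rival gets at most $1-0.8^2=0.36$. The bounds meet, which explains the entry $\gamma_1=0.71$ in Table~1 of \citet{mp}. Once the sample size is allowed to be random, reasoning of this kind covers every factor.

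This note contributes the following:
\begin{itemize}
\item A self-contained proof of the Rayleigh certificate, with the same endpoints and for arbitrary bounds on the top two class probabilities, whose key inequality is an inclusion of one event in another;
\item An interpretation of each term of the certificate as the probability that a random sample meets a decision region or its complement.
\end{itemize}

\section{Background}

Let $f:\mathbb{R}^m\to Y$ be a base classifier, let $\psi_z:\mathbb{R}^m\to\mathbb{R}^m$, $z>0$, be a family of transformations, and let $\beta$ be a positive random variable. The smoothed classifier is
\[
g(x)=\arg\max_c\,\Prob\bigl(f(\psi_\beta(x))=c\bigr).
\]
As usual, the decision regions $\{z: f(\psi_z(x))=c\}$ are assumed measurable, so that $g$ is defined. Nothing else is assumed about $f$. A certificate at $x$ is a set of factors $\gamma$ for which $g(\psi_\gamma(x))=g(x)$ is guaranteed.

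\section{Certification of multiplicative parameters by sampling}

We recall the setting of \citet{mp}.

\begin{definition}
The family $\psi$ is multiplicatively composable if $\psi_z\circ\psi_w=\psi_{zw}$ for all parameters $z,w$. Vector parameters are multiplied coordinate by coordinate.
\end{definition}

\begin{definition}
For $\sigma>0$ we write $\beta\sim Rayleigh(\sigma)$ if $\beta$ has the distribution function $F(z)=1-e^{-z^2/(2\sigma^2)}$, $z\ge0$.
\end{definition}

Their main result reads as follows.

\begin{theorem}[Muravev and Petiushko]\label{main}
Let $\psi$ be multiplicatively composable and $\beta\sim Rayleigh(\sigma)$. Suppose that an input $x$ and a class $c_A$ satisfy
\begin{equation}\label{hyp}
\Prob\bigl(f(\psi_\beta(x))=c_A\bigr)\ \ge\ \underline{p_A}\ >\ \overline{p_B}\ \ge\ \max_{c\ne c_A}\Prob\bigl(f(\psi_\beta(x))=c\bigr).
\end{equation}
Then $g(\psi_\gamma(x))=c_A$ whenever $\gamma_1<\gamma<\gamma_2$, where the endpoints are uniquely determined by
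\begin{align}
F\bigl(\gamma_1^{-1}F^{-1}(\overline{p_B})\bigr)+F\bigl(\gamma_1^{-1}F^{-1}(1-\underline{p_A})\bigr)&=1,\label{g1}\\
F\bigl(\gamma_2^{-1}F^{-1}(\underline{p_A})\bigr)+F\bigl(\gamma_2^{-1}F^{-1}(1-\overline{p_B})\bigr)&=1.\label{g2}
\end{align}
\end{theorem}

The statement presupposes $\overline{p_B}>0$ and $\underline{p_A}<1$. Otherwise the equations have no positive roots, and our proof certifies every $\gamma>0$.

The whole proof is in Appendix~\ref{A}. Its idea is this. Rescaling a Rayleigh variable raises its tail probabilities to a power. For a power $\lambda\in(0,1]$ one can draw a sample of random size that meets each set of probability $p$ with probability exactly $p^\lambda$. Applied to half-lines, this fact says that the maximum of the sample is the rescaled variable. Applied to a decision region, it bounds the probability that the maximum falls there.

\citet{mp} also state a variant for several parameters.

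\begin{theorem}[Muravev and Petiushko]\label{multi}
Let $\psi$ be multiplicatively composable with parameters in $(0,\infty)^n$, let $\beta$ have independent $Rayleigh(\sigma)$ coordinates, and assume \eqref{hyp} with $0<\overline{p_B}<\underline{p_A}<1$. For a parameter vector $\gamma\ne(1,\dots,1)$ put $W(z)=\sum_i(1-\gamma_i^{-2})z_i^2$, and define $r,\theta$ by $\Prob(W(\beta)\le r)=\underline{p_A}$ and $\Prob(W(\beta)\ge\theta)=\overline{p_B}$. Then $g(\psi_\gamma(x))=c_A$ provided that
\begin{equation}\label{omega}
\Prob\bigl(W(\gamma\beta)\le r\bigr)>\Prob\bigl(W(\gamma\beta)\ge\theta\bigr).
\end{equation}
\end{theorem}

Here the level sets of the likelihood ratio are part of the statement, and our simplification does not apply. For completeness Appendix~\ref{B} gives the classical argument in a few lines, with no claim of novelty. It is not used for Theorem~\ref{main}.

\section{Comparison of proofs}

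Table~\ref{tab} lists what each proof of Theorem~\ref{main} requires beyond composability and the monotonicity of the endpoint equations.

\begin{table}[h]
\centering
\begin{tabular}{@{}p{0.33\textwidth}p{0.62\textwidth}@{}}
\toprule
Proof & Ingredients\\ \midrule
Direct\newline \citep[App.~A]{mp} & Two densities and the monotonicity of their ratio; extremal half-lines; thresholds fitted to them; an exchange of mass between integrals\\[3pt]
Functional optimization\newline \citep[App.~B]{mp} & Two densities; the Lagrangian bound of \citet{zhang}; evaluation of a discrepancy integral; optimization of the multiplier; a separate passage from two classes to many\\[3pt]
TSS \citep[Thm.~1]{tss} & The Neyman--Pearson lemma; level sets of the density ratio and their measures under both laws\\[3pt]
This note & The binomial series; the maximum of a sample belongs to the sample\\ \bottomrule
\end{tabular}
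\caption{Ingredients of the proofs of Theorem~\ref{main}.}
\label{tab}
\end{table}

The most economical earlier route that we know is the direct one, with the exchange of mass written as a pointwise inequality, as in Appendix~\ref{B}. This shortens the text but keeps all four ingredients in the first row. One may instead quote the lemma of \citet{np} or, after the substitution $u=1-F(z)$, the inequality of \citet{steffensen}. The exchange of mass is then carried out inside the quoted result.

Our proof has none of these four ingredients, and it quotes no result that contains them. A decision region is never compared with another region. It enters only through the probability $(1-p)^k$ that $k$ independent points all miss it.

\section{Further research}

The proof uses the Rayleigh law only through the power identity \eqref{tail}. It therefore holds verbatim for the Weibull law $F(z)=1-e^{-(z/\sigma)^\kappa}$ with $s=\gamma^{-\kappa}$, where the shape $\kappa>0$ controls the spread of the noise. It would be useful to know for which other smoothing distributions an attack can be imitated by choosing one point of a clean sample, with no loss in the certificate. We do not know such a construction for Theorem~\ref{multi}.

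\section{Related work}

The closest work is \citet{mp}, whose first proof follows \citet{fischer} and, through them, the Neyman--Pearson argument of \citet{cohen}. Another line of work bounds a derivative of the smoothed classifier and integrates the bound \citep{salman,yang}, and \citet{korzh} apply it numerically to gamma correction. It also solves a worst-case problem, with the derivative of the log-density in place of the likelihood ratio.

The probabilistic ingredients of our proof are known. The law of the sample size is that of \citet{sibuya}. \citet{kp} interpret non-integer powers of survival and distribution functions through extremes of samples of this random size. The hitting formula \eqref{hit} appears, for uniform points, as Lemma~3.1 of \citet{dw}. The remark that a point selected from a random set lies in $S$ only if the set meets $S$ is the easy half of a theorem of \citet{artstein}. The inequality of Lemma~\ref{power} is not new either, since for Rayleigh variables it is the Neyman--Pearson bound. Our contribution is to combine these observations into a proof of the certificate, which to our knowledge has not been done before. Everything we need from them is proved below.

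\section{Conclusion}

We proved the main theorem of \citet{mp} at full strength by representing one of the two noise variables as the maximum of a random sample of the other. The search for a worst-case classifier is replaced by the binomial series and an inclusion of events.

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proofs}\label{A}

\begin{proof}[Proof of Theorem~\ref{main}]
Write $a=\underline{p_A}$, $b=\overline{p_B}$ and $s=\gamma^{-2}$. By the formula for $F$,
\begin{equation}\label{tail}
\Prob(\gamma\beta>z)=\Prob(\beta>z)^s\quad\text{for all }z.
\end{equation}
Hence $F(\gamma^{-1}F^{-1}(p))=1-(1-p)^s$, so \eqref{g1} reads $a^s+(1-b)^s=1$ and \eqref{g2} reads $(1-a)^s+b^s=1$. As $\gamma$ runs over $(0,\infty)$, both left-hand sides increase strictly and continuously from $0$ to $2$. Thus $\gamma_1,\gamma_2$ exist and are unique, and $\gamma_1<\gamma<\gamma_2$ means
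\begin{equation}\label{cert}
(1-a)^s+b^s<1<a^s+(1-b)^s.
\end{equation}

Fix a class $c\ne c_A$, and let $A$ and $B$ be the sets of $z$ for which $f(\psi_z(x))$ equals $c_A$ and $c$, respectively. Then $\Prob(\beta\in A)\ge a$ and $\Prob(\beta\in B)\le b$. Since $\psi_\beta\circ\psi_\gamma=\psi_{\gamma\beta}$, we have to show that $\Prob(\gamma\beta\in A)>\Prob(\gamma\beta\in B)$.

If $\gamma\ge1$, then Lemma~\ref{power} below with $(X,Z,\lambda)=(\beta,\gamma\beta,s)$ gives $\Prob(\gamma\beta\in S)\le\Prob(\beta\in S)^s$ for every measurable $S$, so
\[
\Prob(\gamma\beta\notin A)+\Prob(\gamma\beta\in B)\le(1-a)^s+b^s<1.
\]
If $\gamma<1$, the same lemma with $(X,Z,\lambda)=(\gamma\beta,\beta,1/s)$ gives $\Prob(\gamma\beta\in S)\ge\Prob(\beta\in S)^s$, so
\[
\Prob(\gamma\beta\in A)+\Prob(\gamma\beta\notin B)\ge a^s+(1-b)^s>1.
\]
Each display is the required inequality.
\end{proof}

\begin{lemma}\label{power}
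Let $0<\lambda\le1$, and let $X,Z$ be real random variables with $\Prob(Z>z)=\Prob(X>z)^\lambda$ for all $z$. Then $\Prob(Z\in S)\le\Prob(X\in S)^\lambda$ for every measurable set $S$.
\end{lemma}

\begin{proof}
For $0<p\le1$ the binomial series gives
\[
1-p^\lambda=\sum_{k\ge1}w_k(1-p)^k,\qquad w_k=\frac{\lambda}{k!}\prod_{j=1}^{k-1}(j-\lambda)\ \ge\ 0.
\]
By monotone convergence this also holds at $p=0$, that is, $\sum_k w_k=1$. Choose a size $k$ with probability $w_k$, and then draw a sample of $k$ independent copies of $X$. For $p=\Prob(X\in S)$ the series is the probability that the sample misses $S$. Therefore
\begin{equation}\label{hit}
\Prob(\text{the sample meets }S)=\Prob(X\in S)^\lambda.
\end{equation}
Taking $S=(z,\infty)$ shows that the maximum of the sample has the law of $Z$. For any $S$, the maximum lies in $S$ only if the sample meets $S$, and the claim follows from \eqref{hit}.
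\end{proof}

In the degenerate cases $b=0$ or $a=1$, condition \eqref{cert} holds for all $s>0$. The rest of the proof is unchanged, so every factor $\gamma>0$ is certified.

\subsection{Several parameters}\label{B}

This is the usual argument of \citet{np}.

\begin{proof}[Proof of Theorem~\ref{multi}]
The variable $W(\beta)$ is a nonzero linear combination of independent exponential variables. It has no atoms and its support is an interval, so $r$ and $\theta$ exist and are unique. The density of $\gamma\beta$ is $h(W)$ times that of $\beta$, where $h(w)=(\gamma_1\cdots\gamma_n)^{-2}e^{w/(2\sigma^2)}$ is positive and increasing. Let $A,B$ be the decision regions of $c_A$ and of a class $c\ne c_A$. At every point,
\[
(\mathbf 1_A-\mathbf 1_{\{W\le r\}})\bigl(h(W)-h(r)\bigr)\ge0,\qquad
(\mathbf 1_{\{W\ge\theta\}}-\mathbf 1_B)\bigl(h(W)-h(\theta)\bigr)\ge0,
\]
because the two factors of each product never have opposite signs. Integrating against the law of $\beta$ gives
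\begin{align*}
\Prob(\gamma\beta\in A)-\Prob(W(\gamma\beta)\le r)&\ge h(r)\bigl(\Prob(\beta\in A)-\underline{p_A}\bigr)\ge0,\\
\Prob(W(\gamma\beta)\ge\theta)-\Prob(\gamma\beta\in B)&\ge h(\theta)\bigl(\overline{p_B}-\Prob(\beta\in B)\bigr)\ge0.
\end{align*}
Together with \eqref{omega}, this yields $\Prob(\gamma\beta\in A)>\Prob(\gamma\beta\in B)$.
\end{proof}

\end{document}
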